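\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xb}{\overline{X}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On an Elementary Construction of Terminal Embeddings of Subsets of $\R^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chiclana, Iwen, and Roach strengthened the Johnson--Lindenstrauss lemma by showing that every $X\subseteq\R^N$ admits a map $f$ from $\R^N$ into $\mathcal{O}(\varepsilon^{-2}w(S_X)^2)$ dimensions with
\[
(1-\varepsilon)\|x-y\|\le\|f(x)-f(y)\|\le(1+\varepsilon)\|x-y\|\quad\forall\,x\in X\quad\forall\,y\in\R^N,
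\]
where $w(S_X)$ is the Gaussian width of the unit secants of $X$. Their proof depends on the majorizing measure theorem, the minimax theorem, and a covering argument. We give a short, self-contained proof that uses none of the three. The map is read off from the gradient of a smoothed norm, and it is analyzed with the first derivative test. The underlying matrix is analyzed with Gaussian integration by parts. As a by-product, sets of positive reach have terminal embeddings that are Lipschitz near the set, where H\"older continuity was previously known.
\end{abstract}

\section{Introduction}

The Johnson--Lindenstrauss lemma \cite{JL} maps any $n$ points of $\R^N$ linearly into $\mathcal{O}(\varepsilon^{-2}\log n)$ dimensions while changing their mutual distances by a factor of at most $1\pm\varepsilon$. One may ask to preserve their distances to the rest of the space as well. A map $f$ from $\R^N$ to a Euclidean space is a \textbf{terminal embedding} of $X\subseteq\R^N$ with distortion $\varepsilon$ if
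\begin{equation}\label{eq:terminal}
(1-\varepsilon)\|x-y\|\le\|f(x)-f(y)\|\le(1+\varepsilon)\|x-y\|\quad\forall\,x\in X\quad\forall\,y\in\R^N.
\end{equation}
Such maps are usually built as \textbf{outer extensions} of a matrix $\Phi\in\R^{m\times N}$, that is, as maps into $\R^{m+1}$ with $f(x)=(\Phi x,0)$ on $X$.

For sets of $n$ points, Elkin, Filtser, and Neiman \cite{EFN} preserved these distances up to a constant factor in dimension $\mathcal{O}(\log n)$. Mahabadi, Makarychev, Makarychev, and Razenshteyn \cite{MMMR} obtained \eqref{eq:terminal} in dimension $\mathcal{O}(\varepsilon^{-4}\log n)$. Narayanan and Nelson \cite{NN} reached $\mathcal{O}(\varepsilon^{-2}\log n)$, which matches the lower bound of \cite{LN} when $\varepsilon$ is not too small. Chiclana, Iwen, and Roach \cite{CIR} then treated arbitrary sets, with a squared Gaussian width in place of $\log n$. The purpose of this paper is to prove their theorem from first principles.

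\subsection{What the Existing Proofs Require}

The proof in \cite{CIR} has three ingredients, which are followed by a short computation.
\begin{enumerate}
\item It finds a matrix $\Phi$ that nearly preserves norms on the convex hull of the unit secants of $X$. This comes from the matrix deviation inequality \cite[Theorem 9.1.1]{V}, whose proof combines a sub-Gaussian increment estimate with Talagrand's majorizing measure theorem.
\item For each direction $u\in\R^N$, it needs a vector $u'$ whose inner products with the embedded secants imitate those of $u$ with the original secants. For finitely many secants this is quoted from \cite{NN}, where it is proved with von Neumann's minimax theorem.
\item It passes to infinitely many secants by a covering argument.
\end{enumerate}
The treatment of finite sets in \cite{NN} also uses majorizing measures, and the later constructions in \cite{CN,BCHI} inherit both that input and the minimax argument. The more elementary construction of Munteanu et al.\ \cite{MRSS} has a dimension proportional to $\varepsilon^{-4}$.

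Our main observation is that $u'$ can be written down. If $v$ maximizes $\langle u,v\rangle-\|(\Phi v,\delta)\|$ over the convex hull of the secants, then the unit vector in the direction of $(\Phi v,\delta)$ works. Appending the small constant $\delta$ makes the objective differentiable, and it also supplies the extra coordinate of the outer extension. The derivative of the objective is exactly the error in the inner products, so the first derivative test bounds all of these errors at once. This replaces the second and third ingredients by a few lines (Lemma~\ref{lem:direction}).

For the first ingredient, a Gaussian matrix is enough, and then chaining is unnecessary. The required bound (Lemma~\ref{lem:gauss}) is not new: it follows from a comparison inequality of Khaoulani \cite[Theorems 1 and 2]{K}, which extends inequalities of Chevet and Gordon. We include a complete half-page proof. We keep the convex hull condition from \cite{NN}, and we keep the use of a nearest point and the closing computation from \cite{EFN,MMMR,NN,CIR}.

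\subsection{The Main Result and Its Consequences}

For a standard Gaussian vector $g\in\R^N$, the \textbf{Gaussian width} of a set $T$ and the \textbf{unit secants} of a set $X$ are
\[
w(T):=\E\sup_{v\in T}\langle g,v\rangle
\qquad\text{and}\qquad
S_X:=\overline{\left\{\frac{x-y}{\|x-y\|}\colon x\ne y\in X\right\}}.
\]
If $X=\{x_0\}$, then $f(y)=\|y-x_0\|$ is an exact terminal embedding, so we assume that $X$ has at least two points. Then $S_X$ contains two opposite unit vectors, and hence $w(S_X)\ge\sqrt{2/\pi}$. The following is \cite[Theorem 1.1]{CIR}, with an explicit constant.

\begin{Theorem}\label{thm:main}
Let $X\subseteq\R^N$ have at least two points, let $\varepsilon\in(0,1)$, and set
\[
m:=\left\lceil 400\,\varepsilon^{-2}\bigl(w(S_X)+\sqrt2\bigr)^2\right\rceil .
\]
Then some $f\colon\R^N\to\R^{m+1}$ satisfies \eqref{eq:terminal}. In particular, the target dimension is $\mathcal{O}(\varepsilon^{-2}w(S_X)^2)$.
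\end{Theorem}

\begin{remark}
Here is the whole construction. Put $\delta=\varepsilon/20$, and let $\Phi$ be any matrix, Gaussian or not, that changes norms on $\conv(S_X)$ by at most $\delta$. Write $y=y_{\Xb}+ru$, where $y_{\Xb}$ is a point of $\Xb$ nearest to $y$, $r\ge0$, and $\|u\|=1$. Then
\[
f(y)=(\Phi y_{\Xb},0)+r\,\frac{(\Phi v,\delta)}{\|(\Phi v,\delta)\|},
\qquad\text{where $v$ maximizes }\ \langle u,v\rangle-\|(\Phi v,\delta)\|\ \text{ on }\conv(S_X).
\]
\end{remark}

If $X$ has $n$ points, then $w(S_X)\le2\sqrt{\log n}$, so we also obtain a short proof of the theorem of Narayanan and Nelson. The applications in \cite{CIR} to submanifolds and unions of subspaces use only the theorem and bounds on $w(S_X)$, so they carry over unchanged.

Section~\ref{sec:prelim} fixes notation and recalls Gaussian integration by parts. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:lip}, which is not needed for that proof, uses the same formula to obtain Lipschitz bounds.

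\section{Notation and Preliminaries}\label{sec:prelim}

All norms are Euclidean, and $\Xb$ and $\conv(X)$ denote closure and convex hull. For each $y\in\R^N$ we fix a nearest point $y_{\Xb}\in\Xb$. Since $S_X$ is closed, every difference of two points of $\Xb$ is a nonnegative multiple of an element of $S_X$. Throughout,
\[
K:=\conv(S_X).
\]
This is a compact convex subset of the unit ball with $K=-K$. Also $w(K)=w(S_X)$, because a linear function has the same supremum on both sets. Following \cite{NN}, a matrix $\Phi$ has \textbf{$\delta$-convex hull distortion} if
\begin{equation}\label{eq:hull}
\bigl|\,\|\Phi v\|-\|v\|\,\bigr|\le\delta\quad\forall\,v\in K.
\end{equation}

\textbf{Gaussian integration by parts} is the identity $\E[A_kH(A)]=\sum_l\E[A_kA_l]\,\E\,\partial_lH(A)$. It holds for every centered, possibly degenerate, Gaussian vector $A$ and every $C^1$ function $H$ with bounded gradient. Let $A$ and $B$ be independent centered Gaussian vectors, let $Z_t:=\sqrt t\,A+\sqrt{1-t}\,B$, and let $F$ be smooth with bounded first and second derivatives. The chain rule and this identity give the usual interpolation formula (see \cite[Section 7.2]{V}): for $0<t<1$,
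\begin{equation}\label{eq:interp}
\frac{d}{dt}\E F(Z_t)
=\frac12\,\E\Bigl\langle\nabla F(Z_t),\frac{A}{\sqrt t}-\frac{B}{\sqrt{1-t}}\Bigr\rangle
=\frac12\sum_{k,l}\E[A_kA_l-B_kB_l]\;\E\,\partial_k\partial_lF(Z_t).
\end{equation}

\section{The Embedding and Its Analysis}\label{sec:proof}

We first find a matrix satisfying \eqref{eq:hull}. We then assign a unit vector $u'\in\R^{m+1}$ to each unit vector $u\in\R^N$, and finally check that $y_{\Xb}+ru\mapsto(\Phi y_{\Xb},0)+ru'$ is a terminal embedding.

\subsection{Gaussian Matrices and Convex Hull Distortion}

If $G$ is a standard Gaussian matrix and $h$ is a standard Gaussian vector, then $Gv$ is distributed as $\|v\|h$. The next proof shows that using the same $h$ for every $v\in K$ costs at most $w(K)$. Inequality \eqref{eq:compare} and the idea of proving it by interpolation are from \cite{K}. We shorten the computation with Gordon's auxiliary variable $\gamma$ \cite{G} and the soft maximum used by Chatterjee \cite{C}.

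\begin{Lemma}\label{lem:gauss}
If $G\in\R^{m\times N}$ has independent standard normal entries, then
\[
\E\sup_{v\in K}\bigl|\,\|Gv\|-\sqrt m\,\|v\|\,\bigr|\le w(K)+\sqrt2 .
\]
\end{Lemma}

\begin{proof}
By continuity and monotone convergence, it suffices to bound the maximum over finitely many points $v_1,\dots,v_n\in K$. Let $g\in\R^N$, $h\in\R^m$, and $\gamma\in\R$ be standard Gaussian, independent of each other and of $G$. We claim that all $1$-Lipschitz functions $\varphi_i\colon\R^m\to\R$ satisfy
\begin{equation}\label{eq:compare}
\E\max_i\varphi_i(Gv_i)\le\E\max_i\bigl[\varphi_i(\|v_i\|h)+\langle g,v_i\rangle\bigr].
\end{equation}
The lemma follows by taking $\varphi_i(a)=\bigl|\|a\|-\sqrt m\|v_i\|\bigr|$. Indeed, then $\varphi_i(\|v_i\|h)\le\bigl|\|h\|^2-m\bigr|/\sqrt m$ for every $i$, and this bound has mean at most $\sqrt2$ because $\|h\|^2$ has mean $m$ and variance $2m$.

To prove \eqref{eq:compare}, we may assume that the $\varphi_i$ are smooth with bounded second derivatives, by convolving them with a narrow Gaussian. On $(\R^m\times\R)^n$, consider the Gaussian vectors $A,B$ and the function $F$ given by
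\[
A_i:=(Gv_i,\ \|v_i\|\gamma),\qquad
B_i:=(\|v_i\|h,\ \langle g,v_i\rangle),\qquad
F\bigl((a_i,b_i)_{i\le n}\bigr):=\frac1\beta\log\sum_ie^{\beta(\varphi_i(a_i)+b_i)},
\]
where $\beta>0$. The covariances differ by
\[
\E\bigl[A_iA_j^T-B_iB_j^T\bigr]=c_{ij}\begin{pmatrix}-I_m&0\\0&1\end{pmatrix},
\qquad c_{ij}:=\|v_i\|\|v_j\|-\langle v_i,v_j\rangle\ge0,\qquad c_{ii}=0.
\]
Put $p_i:=\partial F/\partial b_i\ge0$ and $\xi_i:=(\nabla\varphi_i(a_i),1)$. For $i\ne j$, the $(i,j)$ block of the Hessian of $F$ is $-\beta p_ip_j\,\xi_i\xi_j^T$. Since $\|\nabla\varphi_i\|\le1$, formula \eqref{eq:interp} gives, with all functions evaluated at $Z_t$,
\[
\frac{d}{dt}\E F(Z_t)=-\frac\beta2\sum_{i\ne j}c_{ij}\,\E\Bigl[p_ip_j\bigl(1-\langle\nabla\varphi_i,\nabla\varphi_j\rangle\bigr)\Bigr]\le0 .
\]
Hence $\E F(A)\le\E F(B)$. As $F$ is within $\beta^{-1}\log n$ of $\max_i[\varphi_i(a_i)+b_i]$, letting $\beta\to\infty$ yields
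\[
\E\max_i\bigl[\varphi_i(Gv_i)+\|v_i\|\gamma\bigr]\le\E\max_i\bigl[\varphi_i(\|v_i\|h)+\langle g,v_i\rangle\bigr].
\]
By Jensen's inequality, replacing $\gamma$ by its mean $0$ does not increase the left side. This proves \eqref{eq:compare}.
\end{proof}

\subsection{Outer Extensions from the First Derivative Test}

The next lemma takes the place of both the minimax argument and the covering argument.

\begin{Lemma}\label{lem:direction}
Let $\Phi$ satisfy \eqref{eq:hull} with $\delta>0$, and let $u\in\R^N$ be a unit vector. Choose $v\in K$ maximizing $J(v):=\langle u,v\rangle-\|(\Phi v,\delta)\|$, and put $u':=(\Phi v,\delta)/\|(\Phi v,\delta)\|$. Then
\[
\bigl|\langle u,s\rangle-\langle u',(\Phi s,0)\rangle\bigr|\le2\delta\quad\forall\,s\in K.
\]
\end{Lemma}

\begin{proof}
The linear function $\ell(s):=\langle u,s\rangle-\langle u',(\Phi s,0)\rangle$ is the derivative of $J$ at $v$. Since $v$ is a maximizer and $K$ is convex, $\ell(s-v)\le0$ for all $s\in K$. Therefore
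\begin{equation}\label{eq:test}
\ell(s)\le\ell(v)=J(v)+\langle u',(0,\delta)\rangle\le\bigl(\|v\|-\|\Phi v\|\bigr)+\delta\le2\delta .
\end{equation}
The same bound holds for $-s\in K$.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta:=\varepsilon/20$, so that $w(K)+\sqrt2\le\delta\sqrt m$. By Lemma~\ref{lem:gauss}, some realization of $\Phi:=G/\sqrt m$ satisfies \eqref{eq:hull}. Write each $y\in\R^N$ as $y=y_{\Xb}+ru$ with $r\ge0$ and $\|u\|=1$, take $u'$ from Lemma~\ref{lem:direction}, and define
\[
f(y):=(\Phi y_{\Xb},0)+ru'.
\]
Let $x\in X$, so that $f(x)=(\Phi x,0)$. Write $x-y_{\Xb}=qs$ with $q\ge0$ and $s\in S_X$. Then $x-y=qs-ru$ and $f(x)-f(y)=q(\Phi s,0)-ru'$. Since $s$, $u$, and $u'$ are unit vectors,
\[
\|f(x)-f(y)\|^2-\|x-y\|^2=q^2\bigl(\|\Phi s\|^2-1\bigr)+2qr\bigl(\langle u,s\rangle-\langle u',(\Phi s,0)\rangle\bigr).
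\]
As $y_{\Xb}$ is a nearest point, $r\le\|x-y\|$, and so $q\le\|x-y\|+r\le2\|x-y\|$. Thus \eqref{eq:hull} and Lemma~\ref{lem:direction} give
\begin{equation}\label{eq:final}
\bigl|\,\|f(x)-f(y)\|^2-\|x-y\|^2\,\bigr|\le3\delta q^2+4\delta qr\le20\delta\|x-y\|^2=\varepsilon\|x-y\|^2 .
\end{equation}
This implies \eqref{eq:terminal}, because $1-\varepsilon\le\sqrt{1-\varepsilon}$ and $\sqrt{1+\varepsilon}\le1+\varepsilon$.
\end{proof}

\section{A By-Product: Lipschitz Regularity}\label{sec:lip}

The \textbf{reach} $\tau_X$ is the supremum of all $\tau$ such that every point at distance less than $\tau$ from $X$ has a unique nearest point in $\Xb$. Brugiapaglia, Chiclana, Hoheisel, and Iwen \cite{BCHI} constructed terminal embeddings into $\mathcal{O}(\varepsilon^{-2}w(S_X)^2)$ dimensions that are locally $\frac14$-H\"older on the tube $\{y\colon d(y,X)<\tau_X/2\}$. For finite $X$, they obtained embeddings that are locally $\frac12$-H\"older almost everywhere. Subtracting a quadratic term from $J$ raises both exponents to $1$.

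\begin{Proposition}
If $400$ is replaced by $576$ in Theorem~\ref{thm:main}, then $f$ can be chosen so that, in addition,
\[
\|f(y)-f(z)\|\le\frac{14}{\varepsilon}\bigl(\|y-z\|+\|y_{\Xb}-z_{\Xb}\|\bigr)\quad\forall\,y,z\in\R^N.
\]
\end{Proposition}

\begin{proof}
Repeat the construction with $\delta:=\varepsilon/24$ and with $v$ maximizing $J(v)-\frac\delta2\|v\|^2$ on $K$. The first derivative test becomes
\begin{equation}\label{eq:test2}
\ell(s-v)\le\delta\langle v,s-v\rangle\quad\forall\,s\in K.
\end{equation}
The right side is at most $\delta$, and the bound $\ell(v)\le2\delta$ in \eqref{eq:test} did not use maximality. So $|\ell|\le3\delta$ on $K$, and the error in \eqref{eq:final} is at most $3\delta q^2+6\delta qr\le24\delta\|x-y\|^2$. Hence \eqref{eq:terminal} still holds.

Now write $y=y_{\Xb}+r_1u_1$ and $z=z_{\Xb}+r_2u_2$, and let $v_1,v_2$ be the corresponding maximizers. Then $(\Phi v_i,\delta)=\rho_iu_i'$ with $\rho_i\ge\delta$. Apply \eqref{eq:test2} at each maximizer with $s$ equal to the other, and add:
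\begin{align*}
\langle u_1-u_2,v_1-v_2\rangle
&\ge\langle u_1'-u_2',\rho_1u_1'-\rho_2u_2'\rangle+\delta\|v_1-v_2\|^2\\
&=\tfrac{\rho_1+\rho_2}{2}\|u_1'-u_2'\|^2+\delta\|v_1-v_2\|^2
\ \ge\ 2\delta\,\|u_1'-u_2'\|\,\|v_1-v_2\|.
\end{align*}
Since $v_1=v_2$ forces $u_1'=u_2'$, in all cases $\|u_1'-u_2'\|\le\frac{12}{\varepsilon}\|u_1-u_2\|$. Unit vectors $a,b$ satisfy $\|r_1a-r_2b\|^2=(r_1-r_2)^2+r_1r_2\|a-b\|^2$, and so
\[
\|r_1u_1'-r_2u_2'\|\le\frac{12}{\varepsilon}\|r_1u_1-r_2u_2\|\le\frac{12}{\varepsilon}\bigl(\|y-z\|+\|y_{\Xb}-z_{\Xb}\|\bigr).
\]
Finally, $\|\Phi(y_{\Xb}-z_{\Xb})\|\le2\|y_{\Xb}-z_{\Xb}\|$ by \eqref{eq:hull}. Adding the last two bounds proves the claim.
\end{proof}

The map $y\mapsto y_{\Xb}$ is $2$-Lipschitz on $\{y\colon d(y,X)<\tau_X/2\}$ by a theorem of Federer \cite[Theorem 4.8(8)]{F}, so $f$ is $(42/\varepsilon)$-Lipschitz on that tube. If $X$ is finite, then $y_{\Xb}$ is constant on each open Voronoi cell, so $f$ is $(14/\varepsilon)$-Lipschitz on each such cell.

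\begin{thebibliography}{99}

\bibitem{BCHI} S. Brugiapaglia, R. Chiclana, T. Hoheisel, and M. Iwen. On continuous terminal embeddings of sets of positive reach. arXiv:2408.02812.

\bibitem{C} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424, 2005.

\bibitem{CN} Y. Cherapanamjeri and J. Nelson. Terminal embeddings in sublinear time. \emph{TheoretiCS}, Article 6, 2024. arXiv:2110.08691.

\bibitem{CIR} R. Chiclana, M. A. Iwen, and M. P. Roach. On outer bi-Lipschitz extensions of linear Johnson--Lindenstrauss embeddings of subsets of $\R^N$. arXiv:2403.03969, 2024.

\bibitem{EFN} M. Elkin, A. Filtser, and O. Neiman. Terminal embeddings. \emph{Theoret. Comput. Sci.}, 697:1--36, 2017.

\bibitem{F} H. Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{G} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

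\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{K} B. Khaoulani. A Gordon--Chevet type inequality. arXiv:math/9201231.

\bibitem{LN} K. G. Larsen and J. Nelson. Optimality of the Johnson--Lindenstrauss lemma. In \emph{Proc. 58th FOCS}, 2017.

\bibitem{MMMR} S. Mahabadi, K. Makarychev, Y. Makarychev, and I. Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{Proc. 50th STOC}, pages 1088--1101, 2018.

\bibitem{MRSS} A. Munteanu, M. Russo, D. Saulpic, and C. Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490, 2026.

\bibitem{NN} S. Narayanan and J. Nelson. Optimal terminal dimensionality reduction in Euclidean space. In \emph{Proc. 51st STOC}, 2019. arXiv:1810.09250.

\bibitem{V} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

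\end{thebibliography}

\end{document}
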